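# Network-Only Passivation of Passivity-Short Multi-Agent Systems: An Exact Condition on the Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SISO agents on a connected graph, known only through their equilibrium-independent passivity indices, under control that measures relative outputs and acts through the edges. Sharf and Zelazo passivized such networks when the output indices $\rho_i$ have a positive sum. We show that two positive indices also suffice, however negative the others are. More generally, let the agents have output and input indices $(\rho_i,\nu_i)$ with $4\rho_i\nu_i<1$, and maximal steady-state relations. A static network-only passivation exists if $\sum_i\rho_i/\sqrt{1-4\rho_i\nu_i}>0$ or if two of the $\rho_i$ are positive. With maximally equilibrium-independent passive edge controllers and a constraint qualification, the output then converges in $L^2$ to a steady state given by a strongly convex network optimization problem. Outside the positive-sum case, this problem is weighted and the controllers receive modified relative outputs. The condition is exact. If it fails, no causal network-only controller with a well-posed, locally bounded response makes all networks with these indices converge, even if it is nonlinear or time-varying.

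## I. Introduction

Passivity is a standard tool in cooperative control [2]. Its equilibrium-independent versions [3], [4] allow one to prove convergence without knowing the limit in advance. For maximally equilibrium-independent passive (MEIP) systems, the limit solves a convex network optimization problem [4].

Agents with a shortage of passivity can be brought into this framework by transforming each of them. This was done for output shortage in [5], and for combined input and output shortage in [6]. Both methods need the absolute outputs of the agents. Sharf and Zelazo [1] asked what can be done by the network alone. They proved that a Laplacian feedback compensates the output indices if and only if $\sum_i\rho_i>0$. For the remaining cases, they let some agent measure its own output.

Later work derived consensus conditions for input-feedforward passive agents with sector-bounded couplings [7], [8], and passivation by matrix-valued indices [9]. On the negative side, diffusive controllers cannot internally stabilize linear agents that share an unstable pole [10]. To our knowledge, the condition of [1] is still the weakest known index condition for network-only passivation. We show that it is not necessary, and we find the condition that is. Our contributions are the following.

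We consider the indices $(\rho_i,\nu_i)$ of [6], with $4\rho_i\nu_i<1$ and maximal steady-state relations, and the condition

$$\sum_{i}\frac{\rho_i}{\sqrt{1-4\rho_i\nu_i}}>0\qquad\text{or}\qquad \rho_i>0\ \text{ for at least two agents.}\tag{$\star$}$$

Under $(\star)$, we construct a static network-only feedback that passivizes the agents with respect to a rescaled input and a feedthrough-corrected output. It keeps the link to convex network optimization, and it is the feedback of [1] when $\nu=0$ and $\sum_i\rho_i>0$. When the sum in $(\star)$ is not positive, the agents' costs are weighted and the controllers lose one relative coordinate. For $\nu=0$ the feedback couples only adjacent edges. If moreover two indices are positive, its gains can be chosen independently of the size of the network.

We then prove that $(\star)$ is necessary for all networks with the given indices to converge. This holds for every causal network-only controller with a well-posed, locally bounded response. Against linear time-invariant (LTI) controllers, the counterexamples can be taken LTI. Theorem 6 states the resulting equivalence.

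Several ingredients are classical. Weighted sums of storage functions go back to [11]. The converse adapts Blackwell's approachability argument [12], and its LTI version uses the Schwarz lemma, as in gain-margin problems [14]. That nonlinear controllers need not outperform linear ones under quadratic constraints is known in other settings [13].

Section II gives the background. Section III contains the construction and the converse. Section IV presents case studies, and Section V concludes.

*Notations.* The graph $\mathcal G$ is undirected and connected, with $n\ge2$ vertices and vertex-by-edge incidence matrix $\mathcal E$. Edges are adjacent if they share a vertex. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the standard basis vectors, and $\operatorname{ri}$ for the relative interior. Bars denote steady-state values and tildes denote deviations, so $\tilde y=y-\bar y$. The space $L^2$ is taken over $[0,\infty)$.

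## II. Passivity Indices and Network-Only Control

Vertex $i$ carries a SISO agent

$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),$$

with continuous $f_i,h_i$. Edge $e$ carries a controller $\Pi_e$ of the same form, with input $z_e$ and output $\mu_e$. The *steady-state relation* of a system is the set of input-output pairs of its equilibria. Storage functions are nonnegative and $C^1$.

A system is MEIP [4] if it is passive with respect to each steady-state pair and its steady-state relation is maximally monotone. The relation of an MEIP controller $\Pi_e$ is the subdifferential of a closed proper convex function $\Gamma_e$ [15, §24]. We put $\Gamma(z)=\sum_e\Gamma_e(z_e)$.

**Definition 1.** A controller is *network-only* if it measures only $\zeta=\mathcal E^Ty$ and applies an input $u=-\mathcal Em$, for some edge signal $m$.

Since $\mathcal G$ is connected, $a^Ty$ is a function of $\zeta$ exactly when $a^T\mathbf 1=0$. Likewise, $u$ can be applied exactly when $\mathbf 1^Tu=0$.

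An agent has *indices* $(\rho_i,\nu_i)$ if, for each of its steady-state pairs, some storage function satisfies

$$\dot S_i\le \tilde u_i\tilde y_i-\rho_i\tilde y_i^2-\nu_i\tilde u_i^2 .\tag{1}$$

The result we improve is the following.

**Theorem 1** ([1, Theorems 2 and 3]). *Let $\nu=0$. Let the inverse steady-state relation of agent $i$ be a function on $\mathbb R$ with antiderivative $K_i^\star$. There is a vector $\beta$ with $\operatorname{diag}(\rho)+\mathcal E\operatorname{diag}(\beta)\mathcal E^T\succ0$ if and only if $\sum_i\rho_i>0$. For such $\beta$ and MEIP controllers, the loop $z=\zeta$, $u=-\mathcal E(\mu+\operatorname{diag}(\beta)\zeta)$ converges to the minimizer of*

$$\sum_iK_i^\star(y_i)+\Gamma(\zeta)+\tfrac12\zeta^T\operatorname{diag}(\beta)\zeta,\qquad \zeta=\mathcal E^Ty.\tag{NROPP}$$

The convergence statement presupposes a steady state and some regularity of the loop. Theorem 2 below makes these requirements explicit.

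## III. Weighted Regularization and Passivation

We work under the following assumption.

**Assumption 1.** Each agent has indices $(\rho_i,\nu_i)$ with $4\rho_i\nu_i<1$. Its steady-state relation is maximal among the relations whose increments satisfy $\delta u\,\delta y-\rho_i\,\delta y^2-\nu_i\,\delta u^2\ge0$.

The increment inequality itself follows by evaluating (1) at a second equilibrium, so only maximality is an extra requirement. The agents of Theorem 1 satisfy Assumption 1. Indeed, $(K_i^\star)'(y)-\rho_iy$ is a nondecreasing derivative on $\mathbb R$, so it is continuous and hence maximally monotone.

We first remove the input index, using a particular transformation of the type studied in [6]. Put

$$\Delta_i=\sqrt{1-4\rho_i\nu_i},\qquad r_i=\frac{\rho_i}{\Delta_i},\qquad c_i=\frac{2\nu_i}{1+\Delta_i},\qquad q_i=y_i-c_iu_i,$$

and $R=\operatorname{diag}(r)$. Since $1-2\rho_ic_i=\Delta_i$ and $c_i-\rho_ic_i^2=\nu_i$, inequality (1) is equivalent to

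$$\dot S_i/\Delta_i\le\tilde u_i\tilde q_i-r_i\tilde q_i^2.\tag{2}$$

By the same identity, the steady-state pairs $(\bar q_i,\bar u_i-r_i\bar q_i)$ form a maximally monotone relation. Write it as $\partial P_i$, with $P_i$ closed, proper and convex, and define

$$K_i^\star(q)=P_i(q)+\tfrac12r_iq^2 .$$

If $\nu=0$, then $q=y$ and $r=\rho$, and this $K_i^\star$ is the function in Theorem 1.

### A. A Weighted Network Regularization

Let $w$ be a vector of positive weights and $W=\operatorname{diag}(w)$. Let $C$ be a matrix with $n$ columns and one row per edge controller, and let $M$ be a symmetric $n\times n$ matrix.

**Definition 2.** The triple $(w,C,M)$ is *admissible* if

$$C\mathbf 1=Cw=0,\qquad M\mathbf 1=Mw=0,\qquad X:=W^{-1}R+M\succ0,$$

and $I-WM\operatorname{diag}(c)$ is invertible. The last requirement is automatic when $\nu=0$.

For a parameter $\lambda\ge0$, consider the control law

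$$u=-W(Mq+C^T\mu),\qquad z=Cq-\lambda\mu.\tag{3}$$

The law of Theorem 1 is the case $w=\mathbf 1$, $C=\mathcal E^T$, $M=\mathcal E\operatorname{diag}(\beta)\mathcal E^T$, $\lambda=0$.

**Proposition 1.** *Under Assumption 1, let $(w,C,M)$ be admissible. Then (3) is network-only. Moreover, the feedback $u=W(v-Mq)$ makes the agents output-strictly passive from $v$ to $q$, with respect to every steady state.*

*Proof.* We have $\mathbf 1^Tu=-(Mw)^Tq-(Cw)^T\mu=0$. Substituting $q=y-\operatorname{diag}(c)u$ in (3) gives

$$(I-WM\operatorname{diag}(c))u=-W(My+C^T\mu),\qquad z=Cy-C\operatorname{diag}(c)u-\lambda\mu .$$

Both $My$ and $Cy$ are functions of $\zeta$. Hence $u$ and $z$ are linear functions of $(\zeta,\mu)$.

For the second claim, let $V=\sum_iS_i/(\Delta_iw_i)$. By (2),

$$\dot V\le\tilde q^TW^{-1}\tilde u-\tilde q^TW^{-1}R\tilde q=\tilde q^T\tilde v-\tilde q^TX\tilde q.\tag{4}$$

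Since $X\succ0$, this is output-strict passivity. ∎

Let $\Gamma_0=\Gamma$. For $\lambda>0$, let $\Gamma_\lambda(z)=\min_{z'}\{\Gamma(z')+\|z-z'\|^2/(2\lambda)\}$ be the Moreau envelope. The weighted counterpart of (NROPP) is

$$\min_q\ \ \sum_i\frac{K_i^\star(q_i)}{w_i}+\Gamma_\lambda(Cq)+\tfrac12q^TMq.\tag{WROPP}$$

Its last two terms depend only on the relative variables $\mathcal E^Tq$.

**Theorem 2.** *Let Assumption 1 hold, let $(w,C,M)$ be admissible, and let the controllers be MEIP. Take $\lambda\ge0$, with $\lambda>0$ if $\nu\ne0$. If $\lambda=0$, assume that some $q\in\prod_i\operatorname{ri}\operatorname{dom}K_i^\star$ has $Cq\in\operatorname{ri}\operatorname{dom}\Gamma$. Then:*

1. *(WROPP) is strongly convex, and its unique minimizer $\bar q$ belongs to a steady state $(\bar u,\bar y,\bar z,\bar\mu)$ of the loop (3).*
2. *Every solution on $[0,\infty)$ satisfies $q-\bar q\in L^2$ and $y-\bar y\in L^2$.*
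3. *Suppose also that the storage functions are radially unbounded and that the loop equations determine $u,y,z,\mu$ as continuous functions of the state. Then all solutions are bounded, $q(t)\to\bar q$, and $y(t)\to\bar y$.*

*Proof.* The cost equals $\sum_iP_i(q_i)/w_i+\Gamma_\lambda(Cq)+\frac12q^TXq$. It is closed, proper and strongly convex, so it has a unique minimizer $\bar q$.

The subdifferential sum and chain rules [15, Theorems 23.8 and 23.9] apply. For $\lambda=0$ this is the hypothesis, and for $\lambda>0$ the function $\Gamma_\lambda$ is finite. They give $\bar p_i\in\partial P_i(\bar q_i)$ and $\bar\mu\in\partial\Gamma_\lambda(C\bar q)$ with

$$W^{-1}\bar p+X\bar q+C^T\bar\mu=0 .$$

Set $\bar u=\bar p+R\bar q$, $\bar y=\bar q+\operatorname{diag}(c)\bar u$ and $\bar z=C\bar q-\lambda\bar\mu$. Then $(\bar u,\bar y)$ is a steady-state pair of the agents, $\bar\mu\in\partial\Gamma(\bar z)$, and (3) holds. This proves 1.

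Let $U$ be the sum of the controllers' storage functions at $(\bar z,\bar\mu)$. Then $\dot U\le\tilde\mu^TC\tilde q-\lambda\|\tilde\mu\|^2$. Adding (4) with $v=-C^T\mu$ gives

$$\dot V+\dot U\le-\tilde q^TX\tilde q-\lambda\|\tilde\mu\|^2.$$

Hence $\tilde q\in L^2$, which proves 2 when $\nu=0$. If $\nu\neq0$, then $\lambda>0$, so $\tilde\mu\in L^2$. By (3), $\tilde u\in L^2$, and therefore $\tilde y\in L^2$.

Under the hypotheses of 3, the state is bounded because $V+U$ does not increase. Its derivative is then bounded, so $q$ and $y$ are uniformly continuous. Barbalat's lemma finishes the proof. ∎

### B. Choosing the Weights and Gains

It remains to find admissible triples. We begin with a matrix $C$ that respects the graph.

Given $w$, put $g=\mathcal E^Tw$, and call an edge *steep* if $g_e\ne0$. Suppose that the steep edges, if there are any, form a connected subgraph. Fix one of them, $e_0$, and set $\pi(e_0)=e_0$. To every other steep edge $e$ assign an adjacent steep edge $\pi(e)$, so that iterating $\pi$ leads to $e_0$. Define

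$$(Cq)_e=\begin{cases}(\mathcal E^Tq)_e-\dfrac{g_e}{g_{\pi(e)}}(\mathcal E^Tq)_{\pi(e)},&e\text{ steep},\\[2mm](\mathcal E^Tq)_e,&\text{otherwise.}\end{cases}\tag{5}$$

Then $Cq=0$ exactly when $\mathcal E^Tq$ is a multiple of $g$. Thus

$$\ker C=\operatorname{span}\{\mathbf 1,w\}.$$

The row of $e_0$ is zero, so that controller is idle and may be removed.

For a steep edge $e$, column $e$ of $WC^T$ sums to zero and is supported on the ends of $e$ and $\pi(e)$. It can therefore be applied through these two edges. For any other edge, that column is a multiple of column $e$ of $\mathcal E$.

**Theorem 3.** *If $(\star)$ holds, there is an admissible triple with $C$ given by (5) and $M=\beta C^TC$ for a scalar $\beta>0$.*

- *If $\sum_ir_i>0$, one can take $w=\mathbf 1$ and $C=\mathcal E^T$.*
- *If $\rho_a,\rho_b>0$ with $a\ne b$, fix any path from $a$ to $b$. One can take $w_i=1$ off this path, and only the rows of edges that touch it differ from those of $\mathcal E^T$.*

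*When $\nu=0$, each edge implements (3) using only its own signals and those of adjacent edges.*

*Proof.* By Finsler's lemma [16], a symmetric matrix that is positive definite on $\ker C$ becomes positive definite after adding $\beta C^TC$, for all large $\beta$. Also, $\det(I-\beta WC^TC\operatorname{diag}(c))$ is a polynomial in $\beta$ that equals $1$ at $\beta=0$, so it has finitely many zeros. It is therefore enough to make $W^{-1}R$ positive definite on $\operatorname{span}\{\mathbf 1,w\}$. For $w=\mathbf 1$, this says that $\sum_ir_i>0$.

Now let $r_a,r_b>0$, and let $a=i_0,i_1,\dots,i_\ell=b$ be the path. Put $\sigma=\sum_i|r_i|$. Choose $0<\varepsilon<\min(r_a,r_b)/(3\sigma)$, so that $\varepsilon<1/6$, and choose any $\eta\in(0,1]$. Set

$$w_a=\varepsilon,\qquad w_b=1/\varepsilon,\qquad w_{i_j}=1+\eta\ \text{ for odd }j<\ell,$$

and $w_i=1$ otherwise. Every edge of the path is steep, and every steep edge touches the path, so (5) is defined.

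In the basis $\mathbf 1,w$, the quadratic form of $W^{-1}R$ has the matrix

$$\begin{bmatrix}\sum_ir_i/w_i&\sum_ir_i\\ \sum_ir_i&\sum_ir_iw_i\end{bmatrix}.$$

Its diagonal entries are at least $r_a/\varepsilon-\sigma$ and $r_b/\varepsilon-2\sigma$, and both bounds exceed $\sigma$. Its off-diagonal entries have modulus at most $\sigma$. Hence it is positive definite.

Finally, when $\nu=0$ the law reads $u=-WC^T(\mu+\beta Cy)$, $z=Cy-\lambda\mu$. The last claim follows from the description of the rows of $C$ and the columns of $WC^T$. ∎

**Remark 1.** The two agents have different roles. Agent $a$ receives almost no input and serves as a reference for measurement. Agent $b$ absorbs the input sent to the others and is almost unobserved. The reference and counter electrodes of a potentiostat divide their work in the same way. Quantitatively, the least value of $r_aq_a^2/\varepsilon+\varepsilon r_bq_b^2$ subject to $(q_a+\varepsilon q_b)/(1+\varepsilon)=1$ is

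$$\frac{(1+\varepsilon)^2}{\varepsilon}\,\frac{r_ar_b}{r_a+r_b}.$$

The pair therefore acts as one agent whose index is as large as we wish.

The gain $\beta$ in Theorem 3 may be large. With other weights, the passivizing feedback needs only the gains $\alpha_i>-\rho_i$ that the agents would use if they could measure their own outputs, as in [5].

**Theorem 4.** *Let $\nu=0$, $n\ge3$ and $\rho_a,\rho_b>0$ with $a\ne b$. Choose any $\alpha_i>\max(0,-\rho_i)$ for $i\ne a,b$. There is an admissible triple, with $C$ given by (5), whose passivizing feedback is*

$$WMy=\sum_{i\ne a,b}\alpha_i\,(\mathbf e_i-p_i')\,(\mathbf e_i-p_i)^Ty .$$

*Here $p_i$ and $p_i'$ are probability vectors supported on the same two vertices, which together with $i$ induce a connected subgraph.*

*Proof.* We first order the vertices, in the spirit of an $st$-numbering [17]. List a path from $a$ to $b$ in its natural order. While some vertex is unlisted, pick an unlisted vertex $i$ adjacent to a listed vertex $j$. The vertex $j$ has a listed neighbor $j'$. Insert $i$ anywhere between $j$ and $j'$.

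Relabel the vertices $1,\dots,n$ in the final order, so that $a=1$ and $b=n$. For each $1<i<n$ there are now vertices $l<i<h$ such that $\{l,i,h\}$ induces a connected subgraph.

Put $\alpha_1=\alpha_n=0$, $\delta=\min_i(\rho_i+\alpha_i)>0$ and $\kappa=\max_i\alpha_i$. Choose $0<\tau<\delta/(\delta+4\kappa)$ and set $w_i=\tau^{-2i}$. All edges are steep, so (5) is defined. For $1<i<n$, let

$$p_i=(1-\theta_i)\mathbf e_l+\theta_i\mathbf e_h,\qquad \theta_i=\frac{w_i-w_l}{w_h-w_l}\in\Big(0,\frac{w_i}{w_h}\Big].$$

Then $p_i^T\mathbf 1=1$ and $p_i^Tw=w_i$, so $p_i'=Wp_i/w_i$ is also a probability vector. The matrix

$$M=\sum_{1<i<n}\frac{\alpha_i}{w_i}(\mathbf e_i-p_i)(\mathbf e_i-p_i)^T$$

annihilates $\mathbf 1$ and $w$, and $WM$ has the stated form.

It remains to show that $X\succ0$. We have

$$W^{1/2}XW^{1/2}=R+(I-A)^T\operatorname{diag}(\alpha)(I-A).$$

Rows $1$ and $n$ of $A$ vanish, and the nonzero entries of row $i$ are

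$$A_{il}=(1-\theta_i)\sqrt{w_l/w_i}\le\tau^{i-l},\qquad A_{ih}=\theta_i\sqrt{w_h/w_i}\le\tau^{h-i}.$$

All row and column sums of $A$ are thus at most $2\tau/(1-\tau)$, and so is $\|A\|$. Consequently

$$W^{1/2}XW^{1/2}\succeq R+\operatorname{diag}(\alpha)-2\kappa\|A\|I\succeq\Big(\delta-\frac{4\kappa\tau}{1-\tau}\Big)I\succ0 .\qquad∎$$

The weights in Theorem 4 span an exponentially large range. The theorem bounds the gains, but not the size of transients.

**Remark 2.** Beyond the range of Theorem 1, the optimization problem and the controller inputs have to change. Let $\nu=0$ and $\sum_i\rho_i\le0$. Choose $\rho_i'\ge\rho_i$ with $\sum_i\rho_i'=0$, and take the agents $\dot y_i=1-\rho_i'y_i+u_i$. Whenever $\Gamma(0)$ is finite, the cost of (NROPP) is unbounded below along $\mathbf 1$.

Moreover, every network-only controller gives

$$\tfrac{d}{dt}\mathbf 1^Ty=n-\sum_i\rho_i'y_i,$$

so $y$ cannot converge to a multiple of $\mathbf 1$, either pointwise or in $L^2$. Suppose that $\ker C=\operatorname{span}\{\mathbf 1\}$, that $\lambda=0$, and that the controllers are integrators. Then multiples of $\mathbf 1$ are the only feasible points of (WROPP). Hence, for $\lambda=0$, the rank $n-2$ attained by (5) is the largest for which the conclusion of Theorem 2 can hold for all agents and controllers.

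### C. The Limit of Network-Only Control

We now allow the entire network controller to be dynamic, nonlinear, time-varying and centralized. Fix its initial state and connect it to $y=q+\operatorname{diag}(c)u$, where $q$ is an arbitrary continuous signal.

**Definition 3.** The controller is *regular* if this connection yields a unique locally bounded measurable input $u$, which depends causally on $q$ and is bounded on each interval $[0,T]$ uniformly over all $q$ with $\sup_t\|q(t)\|\le1$.

For $\nu=0$ there is no loop in this definition. It asks only for causality and a finite-time bound on the response to bounded measurements.

A regular network-only controller satisfies $\mathbf 1^Tu=0$. By uniqueness, its response does not change when a time-varying multiple of $\mathbf 1$ is added to $q$. The next lemma exploits these two facts.

**Lemma 1.** *Suppose that $(\star)$ fails. For every $d\in\mathbb R^n$ with $d\ge0$, there is a unit vector $\chi$ such that $\sum_id_ir_i\chi_i^2\le0$ and either $\chi$ or $\operatorname{diag}(d)\chi$ lies in $\operatorname{span}\{\mathbf 1\}$.*

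*Proof.* If some $d_j=0$, take $\chi=\mathbf e_j$. Otherwise, try $\chi$ proportional to $\mathbf 1$ and to $(1/d_i)_i$. If both fail, then $\sum_id_ir_i>0$ and $\sum_ir_i/d_i>0$. So some $r_a$ is positive, and it is the only positive one because $(\star)$ fails. By the Cauchy–Schwarz inequality,

$$r_a^2=(d_ar_a)\frac{r_a}{d_a}>\Big(\sum_{i\ne a}d_i|r_i|\Big)\Big(\sum_{i\ne a}\frac{|r_i|}{d_i}\Big)\ge\Big(\sum_{i\ne a}|r_i|\Big)^2 .$$

Thus $\sum_ir_i>0$, a contradiction. ∎

**Theorem 5.** *Let $4\rho_i\nu_i<1$ for all $i$, and suppose that $(\star)$ fails.*

1. *For every regular network-only controller, there are agents satisfying Assumption 1 with these indices and a closed-loop solution on $[0,\infty)$ along which $q$ has no limit and $q-\bar q\notin L^2$ for every constant $\bar q$.*
2. *If the controller is finite-dimensional and LTI, and its algebraic loop with $y=q+\operatorname{diag}(c)u$ is well-posed, then the agents can be chosen LTI. For suitable initial states of the agents and the controller, $q$ is then a nonzero sinusoid.*

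*Proof of 1.* We construct a nonconvergent signal $q$ along which no agent has to release unbounded energy. We then build agents that generate it.

*Step 1: the signal.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\max|\varphi|=1$. Let $L_j$ bound $\|u-Rq\|$ on $[0,j]$ for all $q$ with $\sup\|q\|\le1$. Divide $[j-1,j]$ into $N_j\ge\max(1,2^jL_j^2)$ equal cells. Put

$$J_i(t)=\int_0^tq_i(u_i-r_iq_i)\,dt' .$$

Suppose that $q$ is defined up to the start $t_k$ of a cell of length $h=1/N_j$. Let $d=J(t_k)^-$ be the entrywise negative part, so $d_i=\max(-J_i(t_k),0)$. Take $\chi$ from Lemma 1, and on the cell set

$$q(t)=\pm\varphi\big((t-t_k)/h\big)\,\chi .$$

By causality, this does not alter the past. The increment $\delta J$ over the cell satisfies

$$d^T\delta J=\pm\int\varphi\,\chi^T\operatorname{diag}(d)u\,dt-\Big(\sum_id_ir_i\chi_i^2\Big)\int\varphi^2dt .$$

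The second term, with its minus sign, is nonnegative. If $\operatorname{diag}(d)\chi\in\operatorname{span}\{\mathbf 1\}$, the first term vanishes because $\mathbf 1^Tu=0$. Otherwise $\chi\in\operatorname{span}\{\mathbf 1\}$, so $u$ is the same for both signs, and we choose the sign that makes the first term nonnegative. In either case $d^T\delta J\ge0$.

Now $\|\delta J\|\le L_jh$, and $\|J^-\|$ is the distance from $J$ to the nonnegative orthant. Therefore

$$\|J(t_{k+1})^-\|^2\le\|d-\delta J\|^2\le\|J(t_k)^-\|^2+L_j^2h^2 .$$

The last terms add up to at most $\sum_jL_j^2/N_j\le1$ over all cells. Within a cell, $J_i$ changes by at most $L_j/N_j\le1$. Hence $J_i(t)\ge-2$ for all $i$ and $t$.

The signal $q$ vanishes at the ends of every cell and has norm $1$ at some point of each, so it has no limit. Since it has zero mean on every cell,

$$\int_0^j\|q-\bar q\|^2dt=j\Big(\int_0^1\varphi^2+\|\bar q\|^2\Big)\to\infty .$$

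*Step 2: the agents.* The functions $\xi_i^\circ(t)=\int_0^tq_i$ satisfy $|\xi_i^\circ|\le1$. We may therefore define

$$x_i^\circ=\sqrt{6+2J_i-(\xi_i^\circ)^2}\ge1,\qquad\psi_i=q_i/x_i^\circ ,$$

and extend $\psi_i$ by zero to negative times. Consider the agent

$$\begin{gathered}\dot x_i=\psi_i(s_i)(u_i-r_iq_i-\xi_i),\qquad\dot\xi_i=q_i,\qquad\dot s_i=\sigma_i,\qquad\dot\sigma_i=0,\\ q_i=\psi_i(s_i)x_i,\qquad y_i=q_i+c_iu_i .\end{gathered}$$

Its steady states have $\bar q_i=0$ and arbitrary $\bar u_i$, which is a maximal relation. The function $S_i=\frac{\Delta_i}{2}\big(x_i^2+(\xi_i-\bar u_i)^2\big)$ satisfies (2) with equality. So Assumption 1 holds.

Finally, $x_i^\circ\dot x_i^\circ=q_i(u_i-r_iq_i-\xi_i^\circ)$. Hence $(x_i,\xi_i,s_i,\sigma_i)=(x_i^\circ,\xi_i^\circ,t,1)$ is a closed-loop solution that produces the signal of Step 1. ∎

*Proof of 2.* The map from $q$ to $-u$ is a finite-dimensional LTI system. Choose $\omega>0$ such that $\mathrm j\omega$ is not an eigenvalue of its state matrix, and let $H$ be its frequency response at $\omega$. Then $H\mathbf 1=0$ and $\mathbf 1^TH=0$.

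We claim that $H+\operatorname{diag}(Y)$ is singular for some $Y\in\mathbb C^n$ with $\operatorname{Re}Y_i\ge r_i$ for all $i$. If all $r_i\le0$, take $Y=0$. Otherwise we may assume that $r_1>0$, that $r_i\le0$ for $i\ge2$, and that $N:=\sum_{i\ge2}|r_i|\ge r_1$. Write

$$\det\big(H+\operatorname{diag}(t,|r_2|s,\dots,|r_n|s)\big)=A(s)t+B(s),$$

where $A$ and $B$ are polynomials. If the claim is false, this expression has no zero with $\operatorname{Re}t\ge r_1$ and $\operatorname{Re}s\ge-1$.

Because $H$ has zero row and column sums, all its cofactors equal one number $\kappa$. Thus $A(0)=\kappa$, $B(0)=0$ and $B'(0)=\kappa N$. We have $\kappa\ne0$, since otherwise $(t,s)=(r_1,0)$ would be a zero.

The rational function $F=B/(r_1A)$ satisfies $\operatorname{Re}F(s)>-1$ whenever $\operatorname{Re}s\ge-1$ and $A(s)\ne0$. Indeed, the determinant vanishes at $t=-r_1F(s)$. It follows that $F$ has no pole in the open half-plane $\operatorname{Re}s>-1$ and, being nonconstant, maps this half-plane into itself. Moreover, $F(0)=0$ and $F'(0)=N/r_1\ge1$. The Schwarz lemma forces $F(s)=s$. The determinant is then $A(s)(t+r_1s)$, which vanishes at $(r_1,-1)$. This contradiction proves the claim.

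Choose $a_i,b_i>0$ with $a_i\omega-4b_i^2/(3\omega)=\operatorname{Im}Y_i$, and take the agents

$$\begin{gathered}a_i\dot q_i=u_i-(\operatorname{Re}Y_i)q_i-b_ix_i,\qquad\dot x_i=b_iq_i-\tfrac\omega2\xi_i,\qquad\dot\xi_i=\tfrac\omega2x_i,\\ y_i=q_i+c_iu_i .\end{gathered}$$

The storage function $\frac{\Delta_i}2(a_i\tilde q_i^2+\tilde x_i^2+\tilde\xi_i^2)$ satisfies (2), and the steady-state relation is $\bar u_i=(\operatorname{Re}Y_i)\bar q_i$. So Assumption 1 holds. At frequency $\omega$, the ratio of $u_i$ to $q_i$ equals $Y_i$. A nonzero null vector $\hat q$ of $H+\operatorname{diag}(Y)$ therefore gives a closed-loop solution with $q(t)=\operatorname{Re}(\hat qe^{\mathrm j\omega t})$. ∎

**Remark 3.** The agents in part 1 contain a clock, and their storage functions do not depend on it. This is allowed by Assumption 1 and by parts 1 and 2 of Theorem 2. The agents in part 2 have positive definite quadratic storage functions, and for $\nu=0$ they also satisfy the hypotheses of Theorem 1.

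We can now state the main result. A controller *settles* a class of agents if, for all agents in the class, every closed-loop solution on $[0,\infty)$ satisfies $q-\bar q\in L^2$ for some constant $\bar q$. Recall that $q=y$ when $\nu=0$.

**Theorem 6.** *Fix a connected graph and indices with $4\rho_i\nu_i<1$. The following are equivalent.*

1. *Condition $(\star)$ holds.*
2. *There is an admissible triple, and hence a static network-only passivation as in Proposition 1 and Theorem 2.*
3. *Some regular network-only controller settles all agents that satisfy Assumption 1 with these indices.*
4. *Some finite-dimensional LTI network-only controller, with a well-posed algebraic loop, settles all LTI agents that satisfy Assumption 1 with these indices.*

*Proof.* Theorem 3 shows that 1 implies 2. Given 2, apply Theorem 2 with $\lambda>0$ and the MEIP controllers $\mu\equiv0$. The resulting law $u=-WMq$ is static, linear and regular, which gives 3 and 4. Each of 3 and 4 implies 1 by Theorem 5. ∎

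In particular, for $\nu=0$, the self-measuring agent of [1] is needed only when $\sum_i\rho_i\le0$ and at most one index is positive.

## IV. Case Studies

*A negative sum.* On the path $1-2-3$, consider

$$\dot y_1=-y_1+u_1,\qquad\dot y_2=3y_2-y_2^3+u_2,\qquad\dot y_3=-y_3+u_3 .$$

Here $\nu=0$ and $\rho=(1,-3,1)$, so Theorem 1 does not apply. Take $w=(1/9,1,9)$, the single row $C=(-0.9,\,1,\,-0.1)$, and $M=10C^TC$. The leading principal minors of $X$ are $17.1$, $38.7$ and $1.6$, so the triple is admissible. With $\lambda=0$, the law (3) is

$$z=y_2-0.9y_1-0.1y_3,\qquad u=(0.1,\,-1,\,0.9)^T(\mu+10z).$$

For any MEIP controller, the output converges, in the sense of Theorem 2, to the minimizer of

$$\tfrac92y_1^2+\tfrac14y_2^4-\tfrac32y_2^2+\tfrac1{18}y_3^2+5z^2+\Gamma(z).$$

The indices $(2,-3,0)$ have the same sum. By Theorem 6, no regular network-only controller settles all agents with those indices.

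*Input indices.* Two agents with $(\rho,\nu)$ equal to $(1,0)$ and $(-2,1)$ have $r=(1,-2/3)$. They can be passivized although $\sum_i\rho_i<0$. Two agents with indices $(2,-1)$ and $(-1,0)$ have $r=(2/3,-1)$. They violate $(\star)$ although $\sum_i\rho_i>0$.

*A long chain.* Take a path with $n=2N\ge4$ and $\nu=0$. Let $\rho_i=-1$ for $i\le N$ and $\rho_i=2$ for $i>N$. Theorem 1 applies. However, testing its matrix on $y_i=\max(N+1-i,0)$ gives

$$N\max_e\beta_e>\sum_{j=1}^Nj^2,\qquad\text{so}\qquad\max_e\beta_e>n^2/12 .$$

Theorem 4 passivizes the same chain with $\alpha_i=2$ and $\tau=1/10$, for every $n$.

*Traffic.* The vehicles in [1] obey $\dot y_i=\kappa_i(-y_i+V_i^0+0.8\kappa_iu_i)$ with $\kappa_i=\pm1$, where $\kappa_i=-1$ models a drowsy driver. The storage function $\tilde y_i^2/1.6$ gives $\rho_i=1.25\kappa_i$. The network-only passivation of [1] needs a strict majority of attentive drivers. Theorem 3 needs two, in a fleet of any size.

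## V. Conclusion

Under Assumption 1, condition $(\star)$ determines exactly which passivity indices can be handled by regular network-only control. When it holds, a static linear law passivizes the agents and leads to a strongly convex, possibly weighted, network optimization problem. When it fails, nonlinear and time-varying controllers do no better. For $\nu\ne0$, our law requires the network to solve a linear system, and we have not shown that this can be done locally. It also remains open to find an explicit counterpart of $(\star)$ for matrix-valued indices.
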